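# Tight Risk Bounds for Stochastic Gradient Descent Ascent on Smooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of stochastic gradient descent ascent (SGDA) and its biased variants on $L$-smooth problems restrict the step size by $L^2\eta^2T\lesssim1$. With $n$ examples, $T\asymp n$ iterations and a domain of radius $R$, this leaves a term $LR^2/\sqrt n$ in the risk. We determine how far these guarantees can be improved for averaged, constant-step SGDA. Our setting is sampling with replacement, $T\asymp n$, and convex-concave losses in unrestricted dimension.

We first bound the weak primal-dual risk through the *square* of the argument stability, for any gradient estimator. We then give a matching lower bound for SGDA. For gradient scale $G\le 2LR$ and $R/(GT)\le\eta\le R\log n/(G\sqrt T)$, the worst-case risk over convex domains is, up to logarithmic factors,
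$$\frac{R^2}{\eta T}+\min\Big\{\frac{G^2e^{L^2\eta^2T}}{Ln},\ \eta G^2\sqrt n\Big\}.$$
If $LR/G\le n^{1/4}/\mathrm{polylog}(n)$, the best step size gives $\Theta\big(GR/\sqrt n+LR^2/\sqrt{n\log n}\big)$, both on general domains and on Euclidean balls. In this range the term $LR^2/\sqrt n$ can be reduced by a factor $\sqrt{\log n}$, and by no more.

## 1 Introduction

SGDA is the basic method for minimax learning problems such as adversarial training and AUC maximization. Since it may draw the same training example several times, its test performance is usually studied through algorithmic stability [5, 9].

Zeng, Lei and Ying [16] recently extended this approach to biased gradient estimators, with Zeroth-order SGDA and Clipped-SGDA as applications. Two features of their analysis determine the resulting risk bounds.

**A linear connection.** They bound the generalization error of an $\epsilon$-stable algorithm by $O(G\epsilon+L\epsilon^2)$, where the first term normally dominates.

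**A step size restriction.** They require $L^2\eta^2T\lesssim1$. For $T\asymp n$, the optimization term $R^2/(\eta T)$ is then at least of order $LR^2/\sqrt n$.

One might suspect that this dependence on $L$ comes only from the analysis. SGDA with fresh examples attains $GR/\sqrt n$ for every $L$ [12]. For minimization, so does a weighted average of $n$ steps of SGD with replacement [8]. This leads to the following question.

*How does the population risk of SGDA actually depend on the smoothness and the step size?*

We answer it for constant step sizes, uniform averaging and $T\asymp n$. Our contributions are as follows.

- We show that the term $G\epsilon$ can be removed from the risk bound. Up to a logarithm, the optimization term and $GR/\sqrt n$, only $L\epsilon^2$ remains. This holds for any gradient estimator under a second moment condition.
- We construct smooth convex-concave problems on which the resulting bound for SGDA is attained up to logarithms, including the constant in the exponent of $e^{L^2\eta^2T}$. For fixed $G\le2LR$, the worst-case rate over convex domains is $n^{-1/2+o(1)}$ until $L^2\eta^2T$ reaches $\frac12\log n$. It has fallen to $n^{-o(1)}$ at $\log n$.
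- We find the optimally tuned risk up to constants when $LR/G\le n^{1/4}/\mathrm{polylog}(n)$. The lower bounds also hold for Clipped-SGDA with thresholds at least $G$, and for Zeroth-order SGDA with sufficiently accurate estimates.

## 2 Related Work

**Stability of minimax algorithms.** Hardt et al. [7] analyzed the stability of SGD for smooth losses. Bassily et al. [3] and Lei and Ying [10] treated nonsmooth losses. Lei et al. [9] proved the corresponding results for SGDA, which give $\epsilon\lesssim\eta G\min\{e^{L^2\eta^2T/2},\sqrt T\}$ when $T\asymp n$. Through the linear connection, this yields the best earlier upper bounds that we know in our setting.

Farnia and Ozdaglar [5] showed that exponential growth does occur for the loss $\mathbf w^\top(z-\mathbf v)$. The data enter that loss linearly, so on a bounded domain its generalization error is $O(n^{-1/2})$ for every algorithm. Instability alone therefore gives no risk lower bound.

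**Overfitting of gradient methods.** Feldman [6] used maxima of linear functions over separated vectors to build bad empirical minimizers; see also [4]. Population risk lower bounds for gradient descent appear in [1, 11, 14]. Vansover-Hager et al. [15] proved that SGD with replacement can overfit after order $n\log n$ steps. These algorithmic lower bounds concern nonsmooth minimization. For smooth losses, Attia and Koren [2] proved exponential instability of accelerated gradient descent.

We borrow the storage of examples in the iterate from [8, 11, 14], the maximum of linear functions from [6], and the bilinear amplifier from [5].

## 3 Problem Formulation

Let $\mathcal W,\mathcal V$ be closed convex subsets of the ball $B_R\subset\mathbb R^d$, both containing $0$. Write $\theta=(\mathbf w,\mathbf v)$ and $\Theta=\mathcal W\times\mathcal V$. For a loss $f$ and an i.i.d. sample $S=(z_1,\dots,z_n)$, let $F=\mathbb E_zf(\cdot;z)$ and $F_S=\frac1n\sum_if(\cdot;z_i)$. All norms are Euclidean.

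**Assumption 1.** For each $z$, the loss is convex in $\mathbf w$, concave in $\mathbf v$, and has an $L$-Lipschitz gradient on $\Theta$.

**Assumption 2** ([16]). There is $G_S$ with $\mathbb EG_S^2\le G^2$ such that $\frac1n\sum_i\|\nabla_{\mathbf w}f(\theta;z_i)\|^2$ and $\frac1n\sum_i\|\nabla_{\mathbf v}f(\theta;z_i)\|^2$ are at most $G_S^2$ on $\Theta$.

**Definition 1 (Biased-SGDA).** Start at $\theta_0=0$ and draw independent uniform indices $i_t\in[n]$. Set
$$\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta\widehat H_t),\qquad \bar\theta=(\bar{\mathbf w},\bar{\mathbf v})=\frac1T\sum_{t=0}^{T-1}\theta_t .$$
Here $\widehat H_t$ is computed from $\theta_t$, $z_{i_t}$ and data-independent randomness. SGDA is the case $\widehat H_t=H(\theta_t;z_{i_t})$, where $H=(\nabla_{\mathbf w}f,-\nabla_{\mathbf v}f)$.

**Definition 2 (Risk and regret).** The weak primal-dual risk and the empirical regret are
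$$\triangle^w=\sup_{(\mathbf w',\mathbf v')\in\Theta}\mathbb E\big[F(\bar{\mathbf w},\mathbf v')-F(\mathbf w',\bar{\mathbf v})\big],$$
$$\mathrm{Reg}=\sup_{(\mathbf w',\mathbf v')\in\Theta}\frac1T\sum_{t<T}\mathbb E\big[F_S(\mathbf w_t,\mathbf v')-F_S(\mathbf w',\mathbf v_t)\big].$$

Let $\mathcal P(L,G,R)$ be the class of problems, in any dimension, that satisfy both assumptions. Let $\mathcal P_\circ(L,G,R)$ be the subclass in which $\mathcal W=\mathcal V=B_R$ and Assumption 1 holds on $B_{3R}\times B_{3R}$. We write $\mathfrak R(\eta)\ge\mathfrak R_\circ(\eta)$ for the suprema of $\triangle^w$ for SGDA over these two classes.

Except in Theorem 1, we assume that $n/\rho\le T\le\rho n$ for a fixed $\rho\ge1$ and that $n$ is sufficiently large. Constants may depend on $\rho$. The symbols $\widetilde\Theta$ and $\widetilde\Omega$ also hide fixed powers of $\log n$.

## 4 Stability and Risk of Biased SGDA

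### 4.1 A Quadratic Connection Between Stability and Risk

Let $\theta_t^{(i)}$ be the iterate obtained when $z_i$ is replaced by an independent copy $z_i'$, with all other randomness unchanged. We call the iterates *$\epsilon$-stable* if $\frac1n\sum_i\mathbb E\|\theta_t-\theta_t^{(i)}\|^2\le\epsilon^2$ for every $t<T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $J=\lceil\log_4(2+9LR\sqrt n/G)\rceil$. If the iterates of Biased-SGDA are $\epsilon$-stable, then for all $n$ and $T$,*
$$\triangle^w\le \mathrm{Reg}+\min\Big\{\sqrt2\,G\epsilon,\ \ \frac{3GR}{\sqrt n}+\Big(1+\frac{4T}n\Big)JL\epsilon^2\Big\}.$$

**Remark 1.** The first entry is the linear connection of [9, 16]. It needs $\epsilon\lesssim n^{-1/2}$ to give the rate $n^{-1/2}$. For $T\asymp n$, the second entry needs only $\epsilon\lesssim n^{-1/4}/\sqrt{\log n}$.

For nonnegative losses, self-bounding arguments reduce the linear term when the risk is small [10]. Theorem 1 has no such requirement. Its proof pays for the linear term with the slack in Jensen's inequality for $\bar\theta$.

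### 4.2 Lower Bounds

We state the hard problems in normalized units. The step size is $h$, and $b^2$ plays the role of $L^2\eta^2T$.

**Theorem 2.** *There are constants $b_0,C_0$ with the following property. Suppose $b=h\sqrt T\in[b_0,2\sqrt{\log n}]$, and put $r_0^2=\min\{1,e^{b^2}/T\}$. Then SGDA with step size $h$ has*

*(a) $\triangle^w\gtrsim b^{-81}r_0^2$ on some problem in $\mathcal P(1,10,5)$;*

*(b) $\triangle^w\gtrsim b^{-81}\min\{r_0^2,\,r_0/\sqrt{hT}\}$ on some problem in $\mathcal P_\circ(1,10,5)$;*

*(c) $\triangle^w\gtrsim b^{-81}\min\{r_0^2,\,r_0\Lambda/\sqrt{\nu hT}\}$ on some problem in $\mathcal P_\circ(C_0/\nu,C_0,5\Lambda)$, for any given $\Lambda\ge1$ and $\nu\in[h,1]$.*

*These problems have dimension $O(n^5)$, and their gradient bounds hold for every example. In (a), $\mathcal W$ is a ball and $\mathcal V$ is a half-ball.*

**Remark 2 (Idea of the construction).** A dual variable lets the first $\Theta(n/b^2)$ draws be recorded and then stops the recording. A smooth feature map turns the record into a direction $\psi$ that separates recorded from unrecorded examples. This seeds a bilinear oscillator with a signal of size $n^{-1/2}/\mathrm{poly}(b)$. Losing no power of $n$ at this stage is what makes the exponent exact.

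The oscillator amplifies the signal by $e^{b^2/2}$, but its rotation would cancel in the average. Multiplying by a reference coordinate with the same phase removes the rotation. A last dual variable measures the resulting loss. Its drift is negative on the sample, so it stays near zero and barely affects training. Its population gradient at the output is positive, which produces the risk.

## 5 Applications

### 5.1 SGDA

Write $\mathrm{Opt}=R^2/(\eta T)+\eta G^2$, and note that $\mathrm{Opt}\gtrsim GR/\sqrt n$.

**Theorem 3 (Upper bounds).** *For every $\eta>0$,*
$$\mathfrak R(\eta)\lesssim \mathrm{Opt}+\min\big\{JL\eta^2G^2e^{L^2\eta^2T},\ \eta G^2\sqrt n\big\},\qquad \mathfrak R_\circ(\eta)\lesssim \mathrm{Opt}+R\sqrt{L\,\mathrm{Opt}}.$$

**Theorem 4 (Risk at a given step size).** *If $G\le2LR$ and $\frac R{GT}\le\eta\le\frac{R\log n}{G\sqrt T}$, then*
$$\mathfrak R(\eta)=\widetilde\Theta\Big(\frac{R^2}{\eta T}+\min\Big\{\frac{G^2e^{L^2\eta^2T}}{Ln},\ \eta G^2\sqrt n\Big\}\Big).$$

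**Corollary 5 (Two thresholds).** *Let $L=R=1$, $G=2$ and $\eta^2T=\gamma\log n$ for a fixed $\gamma>0$. Up to logarithmic factors, $\mathfrak R$ and $\mathfrak R_\circ$ are as shown in Table 1.*

**Table 1.** Worst-case risk of SGDA in the setting of Corollary 5.

| | $\gamma\le\frac12$ | $\frac12<\gamma<1$ | $\gamma\ge1$ |
|---|---|---|---|
| Earlier upper bound [9] | $n^{(\gamma-1)/2}$ | $n^{(\gamma-1)/2}$ | $1$ |
| $\mathfrak R$ | $n^{-1/2}$ | $n^{\gamma-1}$ | $1$ |
| $\mathfrak R_\circ$ | $n^{-1/2}$ | between $n^{\gamma/2-3/4}$ and $n^{\min\{\gamma-1,-1/4\}}$ | $n^{-1/4}$ |

**Remark 3.** The empirical regret is at most $n^{-1/2+o(1)}$ throughout the table, so the larger risks are due to overfitting. They occur even for $T=n/100$. In both classes the optimal exponent is lost exactly when $\gamma$ exceeds $1/2$. The last column shows that Theorem 4 does not hold for the smaller class $\mathcal P_\circ$.

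**Theorem 6 (Optimally tuned risk).** *There is a constant $C$ such that, for all $L,G,R>0$,*
$$\inf_\eta\mathfrak R(\eta)\lesssim\frac{GR}{\sqrt n}+\min\Big\{\frac{LR^2}{\sqrt{n\log n}},\frac{GR}{n^{1/4}}\Big\},$$
$$\inf_\eta\mathfrak R_\circ(\eta)\gtrsim\frac{GR}{\sqrt n}+\min\Big\{\frac{LR^2}{\sqrt{n\log n}},\frac{GR}{n^{1/4}\log^Cn}\Big\}.$$
*In particular, if $LR/G\le n^{1/4}/\log^Cn$, both infima are $\Theta\big(GR/\sqrt n+LR^2/\sqrt{n\log n}\big)$.*

**Remark 4.** The rate $GR/\sqrt n$ is attainable by a constant step size if and only if $LR/G\lesssim\sqrt{\log n}$. The dependence on $L$ is therefore a real cost of sampling with replacement in minimax problems. The guarantees for fresh examples [12] and for minimization [8] have no such cost.

### 5.2 Zeroth-order SGDA and Clipped-SGDA

Every problem used in our lower bounds has partial gradients of norm at most $G$. Clipping at thresholds at least $G$ leaves the trajectory unchanged, so all the lower bounds hold for Clipped-SGDA.

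Zeroth-order SGDA averages $K$ central differences of radius $\mu$ in random directions. As $K\to\infty$ and $\mu\to0$, these estimates converge in mean square to the gradients of our losses, uniformly on $\Theta$. There are finitely many steps and the SGDA update is Lipschitz, so the output and its risk converge too. Each lower bound thus holds for sufficiently large $K$ and small $\mu$, depending on the problem and the step size.

## 6 Future Work

Our results leave three gaps. The exponent of $\mathfrak R_\circ$ for $1/2<\gamma<1$ is not determined. The logarithmic factors in Theorem 2 are large, so the lower bounds are only asymptotic statements. We also do not treat varying step sizes, other averaging schemes, or the exact dependence on $d/K$ for Zeroth-order SGDA.

## A Proofs

### A.1 Proof of the Quadratic Connection

In this subsection, gradients are projected onto the linear span of $\Theta$. This increases no norm and changes no inner product with a feasible direction. The usual bound of a gradient difference by a Bregman divergence assumes convexity on the whole space, so we use the following substitute.

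**Lemma 7.** *Let $\phi$ be convex and $L$-smooth on $\Theta$. For $x,y\in\Theta$, put $D=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. Then, for every integer $J\ge1$,*
$$\|\nabla\phi(y)-\nabla\phi(x)\|\le\sqrt{JLD}+2^{-J}L\|y-x\|.$$

*Proof.* The Baillon–Haddad inequality $\|\nabla\phi(u)-\nabla\phi(u')\|^2\le L\langle\nabla\phi(u)-\nabla\phi(u'),u-u'\rangle$ holds on $\Theta$. Indeed, for a $C^2$ function the gradient difference is $A(u-u')$ with $0\preceq A\preceq LI$. The general case follows by mollifying in the relative interior and using continuity.

Put $\varphi(t)=\phi(x+t(y-x))$, $t_j=1-2^{-j}$ and $x_j=x+t_j(y-x)$. Then
$$\sum_{j<J}\|\nabla\phi(x_{j+1})-\nabla\phi(x_j)\|^2\le L\sum_{j<J}2^{-j-1}\big(\varphi'(t_{j+1})-\varphi'(t_j)\big)\le L\int_0^1(1-t)\,d\varphi'(t)=LD.$$
Apply Cauchy–Schwarz between $x_0$ and $x_J$, and smoothness between $x_J$ and $y$. ∎

*Proof of Theorem 1.* Fix $(\mathbf w',\mathbf v')\in\Theta$ and let $\phi(\theta;z)=f(\mathbf w,\mathbf v';z)-f(\mathbf w',\mathbf v;z)$. This function is convex and $L$-smooth, and $\mathbb E_z\|\nabla\phi(\theta;z)\|^2\le2G^2$. Let $\Phi$ and $\Phi_S$ be its population and empirical means, and put
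$$\bar D=\frac1T\sum_t\mathbb E\Phi(\theta_t)-\mathbb E\Phi(\bar\theta)\ge0.$$
We have $\mathbb E\Phi(\theta_t)=\mathbb E\phi(\theta_t;z_i')$ and $\mathbb E\phi(\theta_t;z_i)=\mathbb E\phi(\theta_t^{(i)};z_i')$. Convexity therefore gives
$$\mathbb E\Phi(\bar\theta)+\bar D\le\mathrm{Reg}+\frac1{nT}\sum_{t,i}\mathbb E\big\langle\nabla\phi(\theta_t;z_i'),\theta_t-\theta_t^{(i)}\big\rangle.\tag{A.1}$$
Cauchy–Schwarz proves the first bound.

For the second, observe that only indices that are drawn contribute to (A.1). Sums over $i$ below run over these indices. Let $T_i$ be the first time that $i$ is drawn, and define
$$g_i(z)=\frac1{T_i+1}\sum_{s\le T_i}\nabla\phi(\theta_s;z),\qquad\bar g_i=\mathbb E_zg_i(z).$$
We split $\nabla\phi(\theta_t;z_i')$ into $g_i(z_i')$ and a remainder.

*The part $g_i$.* Condition on the indices and the internal randomness. The function $g_i$ depends only on examples drawn before time $T_i$. Swapping $z_i$ and $z_i'$ gives
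$$\mathbb E\langle g_i(z_i'),\theta_t-\theta_t^{(i)}\rangle=\mathbb E\langle\bar g_i-g_i(z_i),\theta_t\rangle.$$
When ordered by $T_i$, the vectors $\bar g_i-g_i(z_i)$ are martingale differences with second moments at most $2G^2$. Since $\|\theta_t\|\le\sqrt2R$, this part contributes at most $2GR/\sqrt n$.

*The remainder.* For a fresh example $z$, let $d_t=\|\nabla\phi(\theta_t;z)-\nabla\phi(\bar\theta;z)\|$ and $V=\frac1T\sum_t\mathbb Ed_t^2$. Then
$$\|\nabla\phi(\theta_t;z)-g_i(z)\|\le d_t+\frac1{T_i+1}\sum_{s\le T_i}d_s .$$
The times $T_i$ are distinct. By Hardy's inequality, the squares of the last term sum over $i$ to at most $4\sum_sd_s^2$. Hence the remainder contributes at most $\epsilon\sqrt{BV}$, where $B=2+8T/n$.

The linear terms in the Bregman divergences from $\bar\theta$ to $\theta_t$ sum to zero over $t$. The mean of these divergences is therefore $\bar D$. Lemma 7 gives $\sqrt V\le\sqrt{JL\bar D}+3LR\,2^{-J}$, and so
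$$\epsilon\sqrt{BV}\le\bar D+\tfrac14B(J+1)L\epsilon^2+9LR^24^{-J}.$$
The term $\bar D$ cancels in (A.1), and $9LR^24^{-J}\le GR/\sqrt n$. ∎

### A.2 Proof of the Lower Bounds

We first construct a feature map in the manner of random Fourier features [13].

**Lemma 8.** *Let $M\ge512$ and $N=M^5$. There is a smooth map $\Psi$ from $\mathbb R^M$ to the unit sphere of $\mathbb R^{2N}$ whose first and second derivatives are bounded by an absolute constant. It satisfies $\langle\Psi(u),\Psi(u')\rangle\le1/2$ whenever $u(z)=0$ and $u'(z)\ge1$ for some coordinate $z$.*

*Proof.* Draw $\varepsilon_1,\dots,\varepsilon_N$ uniformly from $\{\pm1\}^M$. We claim that, with positive probability,
$$\frac1N\sum_l\langle\varepsilon_l,u\rangle^4\le4\|u\|^4\ \text{ on }\mathbb R^M,\qquad\Big|\frac1N\sum_l\cos\langle\varepsilon_l,u\rangle-\prod_z\cos u(z)\Big|\le\frac12\ \text{ on }[-\tfrac\pi2,\tfrac\pi2]^M.$$
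For the first property, it suffices that all empirical mixed fourth moments are within $M^{-2}$ of their means, because $\|u\|_1^4\le M^2\|u\|^4$. For the second, both terms are 1-Lipschitz in $\ell_1$. It suffices to have error $1/4$ on an $\ell_1$-net of radius $1/8$ and size $(14M)^M$. Hoeffding's inequality bounds the failure probability by $2M^4e^{-M/2}+2(14M)^Me^{-N/32}<1$.

Take a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Applying it coordinatewise, set
$$\Psi(u)=N^{-1/2}\big(\cos\langle\varepsilon_l,\vartheta(u)\rangle,\ \sin\langle\varepsilon_l,\vartheta(u)\rangle\big)_{l\le N}.$$
The first property bounds the derivatives, and the second gives the separation. ∎

**Parameters.** We take $b_0$ large, which also forces $n$ to be large. Implied constants do not depend on $b_0$. Set
$$\kappa=b^{-9},\quad\lambda=\frac1{hT},\quad\omega=1-2\lambda,\quad q=1-\frac1T+\mathrm ih\omega,$$
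$$\delta=\min\Big\{\frac{\kappa h}8,|q|^{-T}\Big\},\quad r=\delta|q|^T,\quad\tau=\kappa^3r,$$
$$t_1=\lfloor h^{-2}/2\rfloor,\quad k=\lfloor h^{-2}/32\rfloor,\quad\alpha=\frac k{2n},\quad M=512n.$$
We have $T\log|q|^2=b^2\omega^2+O(1)$ and $b^2(1-\omega^2)\le4h$. Consequently $|q|^{2T}\asymp e^{b^2}$, and
$$h^2/2\le\log|q|^2\le h^2,\quad 5|q|^{-2T}\le\kappa,\quad h\le\kappa,\quad\kappa r_0\lesssim r\le1,\quad\alpha\asymp b^{-2}.$$

**The main part of the loss.** Examples are uniform on $[M]$. The variables are $\mathbf w=(m,\sigma,x,p)$ and $\mathbf v=(s,y,a)$. Here $m\in\mathbb R^M$, the variables $\sigma,s,a$ are scalars, and $x,y,p\in\mathbb R\mathbf e\oplus\mathbb R^{2N}$ for a unit vector $\mathbf e$. The values of $\Psi$ lie in the second summand. A hat denotes the coordinate along $\mathbf e$.

The initial point has $\sigma=s=1$, $x=\delta\mathbf e$, and all other variables zero. A final translation moves it to the origin.

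Fix smooth $[0,1]$-valued cutoffs $\chi_1$ and $\chi_2$. The first is supported on $[2,5]$ and equals $1$ on $[3,4]$. The second equals $1$ on $[0,4]$ and vanishes beyond $5$. Let $\iota(m,\sigma)$ be $m/\sigma$ multiplied by fixed cutoffs in $\|m\|^2$ and $\sigma$. We choose these so that $\iota$ has bounded first and second derivatives and equals $m/\sigma$ for $\|m\|\le1$ and $\sigma\in[1/5,2]$. With $\zeta=x+\mathrm iy$ and $\Psi_*=\Psi(\iota(m,\sigma)/\delta)$, define
$$\Gamma_1=\chi_1\Big(\frac{\|\zeta\|^2}{\delta^2}\Big)\langle\Psi_*,\hat xx-\hat yy\rangle,\qquad\Gamma_2=\frac1r\chi_2\Big(\frac{\|\zeta\|^2+\|p\|^2}{r^2}\Big)\langle p,\hat xx+\hat yy\rangle,$$
$$f_0=\omega\langle x,y\rangle+\tfrac18\big[(s-\kappa m(z))_+^2-s^2\big]-8hs+\tfrac\lambda2\big(\|\mathbf w\|^2-\|y\|^2\big)-\kappa\lambda(\Gamma_1+\Gamma_2).$$

For $j\le2$, the $j$-th derivatives of $\Gamma_1$ are $O(\delta^{2-j})$ and those of $\Gamma_2$ are $O(r^{2-j})$. The last term of $f_0$ is thus $\lambda$-smooth, and the preceding quadratic makes their sum convex-concave. The term in $(m,s)$ is convex-concave and $\frac12$-smooth, and it shares no variable with $\omega\langle x,y\rangle$. So $f_0$ is convex-concave on the whole space, with smoothness at most $\omega+2\lambda=1$.

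The point $\mathbf w=0$, $(s,y)=(-32h,0)$ is stationary for every $z$. It is therefore a saddle point of every $f_0(\cdot;z)$.

**Lemma 9.** *Run unprojected SGDA on $f_0$, adding an arbitrary vector $d_t$ to $p$ at step $t$. There are an event $\mathcal E$ of probability at least $1-\kappa$ and a vector $u^*\in\mathbb R^M$, both determined by $S,i_0,\dots,i_{t_1-1}$, such that the following hold on $\mathcal E$.*

*(i) At least $\alpha n$ indices $i$ have $u^*(z_i)\ge1$. At most $\alpha M/8$ coordinates of $u^*$ are nonzero.*

*(ii) If $t\le T$ and $\sum_{j<t}\|d_j\|\le\tau$, then $\|\mathbf w_t\|<2$, $\|(s_t,y_t)\|<2$, and*
$$\|p_t-p_t^*\|\le C_1\tau,\qquad\text{where } p_t^*=\kappa r\beta_t(\mathbf e+\kappa c\,\psi),\quad\psi=\Psi(u^*).$$

*Here $C_1$ is a constant. The numbers $c,\beta_t\in[0,1]$ are deterministic, with $c\gtrsim b^{-2}$, $\frac1T\sum_{t<T}\beta_t\gtrsim b^{-4}$, and $\beta_t\le\kappa$ for $t\le t_1$.*

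*Proof.* **Step 1: a first bound on the oscillator.** The update of $\zeta$ is
$$\zeta_{t+1}=q\zeta_t+\frac\kappa T(\nabla_x-\mathrm i\nabla_y)(\Gamma_1+\Gamma_2).\tag{A.2}$$
Direct differentiation gives
$$(\nabla_x-\mathrm i\nabla_y)\Gamma_1=\chi_1\cdot\big(\hat\zeta\Psi_*+\langle\Psi_*,\zeta\rangle\mathbf e\big)+2\delta^{-2}\chi_1'\cdot\mathrm{Re}\big(\hat\zeta\langle\Psi_*,\zeta\rangle\big)\bar\zeta,\tag{A.3}$$
where the inner product is extended bilinearly and $\bar\zeta$ is the complex conjugate. This expression is $O(\|\zeta\|)$. The corresponding derivative of $\Gamma_2$ is $O(\|\zeta\|\min\{1,\|p\|/r\})$.

Write $\zeta_t=\delta q^t\xi_t$. Then $\|\xi_{t+1}-\xi_t\|\lesssim\kappa\|\xi_t\|/T$, so
$$\xi_t=\mathbf e+O(\kappa)\qquad(t\le T).\tag{A.4}$$
For $t\le t_1$ we get $\|\zeta_t\|^2\le(1+O(\kappa))e^{1/2}\delta^2<2\delta^2$. Thus $\Gamma_1$ is inactive up to time $t_1$.

**Step 2: recording.** Let $n_z$ count the times $t<t_1$ with $z_{i_t}=z$. Let $\mathcal E$ be the event that $\kappa^2h^2\sum_zn_z^2\le1$ and that $i_0,\dots,i_{k-1}$ include at least $k/2$ distinct indices. We have
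$$\mathbb E\sum_zn_z^2\le t_1+t_1^2(1/n+1/M)\le h^{-2}.$$
The second condition fails with probability at most $2^k(k/n)^{k/2}\le2^{-k}$. Hence $\Pr(\mathcal E)\ge1-\kappa^2-2^{-k}\ge1-\kappa$. We now work on $\mathcal E$.

For $t<t_1$ and $z=z_{i_t}$, we have $\sigma_t=(1-1/T)^t$ and
$$m_{t+1}=(1-\tfrac1T)m_t+\tfrac{\kappa h}4(s_t-\kappa m_t(z))_+\mathbf 1_z,\qquad s_{t+1}=s_t+\tfrac h4\big[(s_t-\kappa m_t(z))_+-s_t\big]-8h^2,$$
where $\mathbf 1_z$ is a coordinate vector. By induction, $-32h\le s_t\le1$ and $0\le m_t(z')\le\kappa hn_{z'}/4$ for all $z'$. In particular $\|m_t\|\le1/4$.

For $t<k$,
$$s_t\ge1-8h^2k-\tfrac1{16}\kappa^2h^2\sum_zn_z^2\ge\tfrac{11}{16}.$$
Each of the first $k$ draws therefore adds at least $\kappa h/8\ge\delta$ to its coordinate of $m$. The coordinates of $m_t/\sigma_t$ do not decrease. So $u^*=m_{t_1}/(\delta\sigma_{t_1})$ satisfies (i), since its support has size at most $t_1\le32k=\alpha M/8$.

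**Step 3: the record is frozen.** Before time $t_1$, the variable $s$ falls by at least $4h^2$ per step while $s\ge-16h$. The region $-32h\le s\le-16h$ is invariant as long as $\kappa m\ge-16h$ coordinatewise, and nothing is recorded there. Since $4h^2t_1>1+16h$, this region is reached by time $t_1$.

After that time, each step multiplies $(m,\sigma)$ by $1-1/T$ and adds $O(\kappa\delta/T)$ through $\Gamma_1$. The accumulated error is $O(\kappa\delta)$. By induction, it keeps $\kappa m\ge-16h$, $\|m\|\le1/2$ and $\sigma\in[1/5,11/10]$. The common factor cancels in $m/\sigma$, so
$$\Psi_*=\psi+O(\kappa)\qquad(t_1\le t\le T).\tag{A.5}$$

**Step 4: amplification.** Suppose $\sum_{j<t}\|d_j\|\le\tau$. Since $\nabla_p\Gamma_2=O(r)$, we have $p_j=O(\kappa r)$ for $j\le t$. With Steps 1–3, this proves the two norm bounds in (ii). It also shows that $\chi_2=1$ near the trajectory.

By (A.4) and $\Psi_*\perp\mathbf e$, we have $\langle\Psi_*,\zeta_j\rangle=O(\kappa\|\zeta_j\|)$. Substitute this and (A.5) into (A.2)–(A.3), and use $q=1+O(\kappa)$. We obtain
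$$\xi_{j+1}-\xi_j=\frac\kappa T\big(\chi_1(|q|^{2j})\psi+O(\kappa)\big).$$
This also holds for $j<t_1$, where the cutoff vanishes. Hence
$$\xi_j=\mathbf e+\kappa c_j\psi+O(\kappa^2),\qquad c_j=\frac1T\sum_{l<j}\chi_1(|q|^{2l}).$$
Set $c=c_T$. There are $\Omega(h^{-2})$ values of $l$ with $|q|^{2l}\in[3,4]$, so $c\gtrsim b^{-2}$. Also $c_j=c$ once $|q|^{2j}\ge5$. Therefore $|q|^{2(j-T)}|c_j-c|\le5|q|^{-2T}\le\kappa$ for all $j$.

**Step 5: removing the rotation.** We have $\hat xx+\hat yy=\mathrm{Re}\big(\overline{\hat\zeta}\,\zeta\big)$, in which the phase of $q^j$ cancels. Thus
$$p_{j+1}=(1-\tfrac1T)p_j+\frac{\kappa r}T\Big(|q|^{2(j-T)}(\mathbf e+\kappa c\psi)+O(\kappa^2)\Big)+d_j.$$
Summing proves (ii) with
$$\beta_t=\frac1T\sum_{j<t}(1-1/T)^{t-1-j}|q|^{2(j-T)}.$$
For $t\le t_1$, we have $\beta_t\le2|q|^{-2T}\le\kappa$. For $t\ge T-t_1$, the terms $j\in[T-2t_1,T-t_1)$ give $\beta_t\ge t_1/(4eT)$. The mean of $\beta_t$ is therefore $\Omega(b^{-4})$. ∎

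*Proof of Theorem 2.* Use $(\nu,\Lambda)=(0,1)$ in (a) and $(\nu,\Lambda)=(8,1)$ in (b). The feasible sets are the balls of radius $5\Lambda$ around the initial values of $\mathbf w$ and $\mathbf v$. In (a) we also impose $a\ge0$. Unused coordinates make the two dimensions equal.

**Step 1: the full loss.** Define
$$N_z(p)=\max\Big\{0,\sup_{u:\,u(z)=0}\langle\Psi(u),p\rangle\Big\},$$
$$\ell_0(p;z)=\max\Big\{N_z(p)-(1-\tfrac\alpha2)\kappa c\,\hat p-(2C_1+1)\tau,\ -\frac{2\tau}\kappa\Big\}.$$
The function $\ell_0$ is convex and 2-Lipschitz. Let $\ell$ be its Moreau envelope with parameter $\tau$. Then $\ell$ is convex, 2-Lipschitz and $1/\tau$-smooth. Moreover, $\ell_0-2\tau\le\ell\le\ell_0$, $\ell\ge-2\tau/\kappa$ and $\ell(0;z)<0$.

Put $g=\kappa\min\{\tau,\Lambda/\sqrt{\nu hT}\}$, read as $\kappa\tau$ when $\nu=0$. Set
$$f=f_0+\mathcal T\Big(a,\frac g\Lambda\ell(p;z)\Big),\qquad\mathcal T(a,u)=\begin{cases}au,&\nu=0,\\[2pt] \frac1{2\nu}\big[(a+\nu u)_+^2-a^2+(-a-\nu)_+^2\big],&\nu>0.\end{cases}$$

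**Step 2: the assumptions.** On the tripled balls, $u=g\ell/\Lambda$ satisfies $|u|\le1$. We have $\partial_u\mathcal T=(a+\nu u)_+$, using $a\ge0$ when $\nu=0$. For $\nu>0$, we also have $\partial_a\mathcal T=\min\{1,\max\{u,-a/\nu\}\}$. The added term is therefore convex in $p$ and concave in $a$, with gradient $O(1)$. Its smoothness is $O(\kappa)$ if $\nu=0$, and at most $1/\nu+O(\kappa)$ otherwise.

In (a) and (b), this smoothness is at most $1/2$. The pairs $(x,y)$, $(m,s)$ and $(p,a)$ are disjoint, so $f$ is still 1-smooth. Its gradient has norm at most $1$ at the initial point, and hence at most $10$ on the feasible set.

In (c), we modify $f_0$ far from the trajectory to keep its gradient bounded. Let $P$ be a smooth radial map into $B_4$ that is the identity on $B_3$ and equals $4u/\|u\|$ outside $B_5$. Then $\|DP\|\lesssim1$ and $\|D^2P(u)\|\lesssim\|u\|^{-2}$. Let $W$ be the radial function that vanishes on $B_2$ and has radial derivative $\frac12-\frac1{\|u\|}$ outside it. This function is convex, Lipschitz and smooth, with $\nabla^2W\succeq I/(2\|u\|^2)$ for $\|u\|\ge3$. Replace $f_0$ by
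$$f_0\big(P(\mathbf w),P(s,y);z\big)+C'\big(W(\mathbf w)-W(s,y)\big).$$
The gradient of $f_0$ is $O(1)$ on $B_4\times B_4$. For a large constant $C'$, the Hessians of the added terms dominate the chain-rule terms containing $D^2P$. (Mollify $f_0$ to justify this computation.) The new function is thus convex-concave, with gradient and smoothness $O(1)$. It equals $f_0$ on $B_2\times B_2$, so the saddle point found above is preserved.

**Step 3: the added term barely moves $p$.** Consider the recursion with the original $f_0$ and without the ball projections, keeping the constraint $a\ge0$ when $\nu=0$. Write $u_t=g\ell(p_t;z_{i_t})/\Lambda$. This is the recursion of Lemma 9 with
$$\|d_t\|\le\frac{2hg}\Lambda(a_t+\nu u_t)_+.$$
Condition on $S,i_0,\dots,i_{t_1-1}$ such that $\mathcal E$ holds. Call $t$ *good* if $\sum_{j<t}\|d_j\|\le\tau$.

Put $A_t=\kappa^2rc\beta_t\le\tau/\kappa$, so that $\kappa c\,\hat p_t^*=A_t$. We always have $0\le N_z(p_t^*)\le A_t$. By Lemma 8,
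$$N_z(p_t^*)=A_t\ \text{ if }u^*(z)=0,\qquad N_z(p_t^*)\le A_t/2\ \text{ if }u^*(z)\ge1.\tag{A.6}$$
At a good time, the second entry in the definition of $\ell_0$ is inactive. Lemma 9 and (A.6) then give
$$|\ell(p_t;z)|\le\frac{2\tau}\kappa\ \text{ for all }z,\qquad\frac1n\sum_i\ell(p_t;z_i)\le-\tau.$$
With $U=2g\tau/(\kappa\Lambda)$, this means that $|u_t|\le U$. It also means that $u_t$ has conditional mean at most $-\kappa U/2$ when $t\ge t_1$. For $t\le t_1$ we have $A_t\le\tau$, so $\ell(p_t;z)<0$ for every $z$. By induction, all these early times are good and have $a_t=0$.

At good times, $a_{t+1}=(a_t+hu_t)_+$ if $\nu=0$. If $\nu>0$, then $a_{t+1}=a_t+h\max\{u_t,-a_t/\nu\}$, which is nonnegative because $h\le\nu$. Let $e_t=(a_t-\nu U)_+$. If $a_t\ge\nu U$, then $e_{t+1}=(e_t+hu_t)_+$. Otherwise $e_t=0$ and $e_{t+1}\le hU$. In both cases,
$$e_{t+1}^2\le e_t^2+2he_tu_t+h^2U^2.$$
Thus $Z_t=e_t^2+\kappa hU\sum_{j<t}e_j$ has conditional mean increment at most $h^2U^2$ at good times $t\ge t_1$.

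Suppose $Z_j\le b^2U^2/\kappa$ for all $j\le t$. Then $t$ is good by induction, because
$$\sum_{j<t}\|d_j\|\le\frac{2g}\Lambda\Big(\frac{b^2U}{\kappa^2}+2\nu hTU\Big)=\frac{4g^2\tau}{\kappa\Lambda^2}\Big(\frac{b^2}{\kappa^2}+2\nu hT\Big)\le4\tau(\kappa^5b^2+2\kappa)\le\tau.$$
Stop the process when $Z_t$ first exceeds $b^2U^2/\kappa$. The stopped process has expectation at most $Th^2U^2=b^2U^2$. By Markov's inequality, stopping occurs with probability at most $\kappa$.

So, with overall probability at least $1-2\kappa$, the event $\mathcal E$ holds, all times are good, and $0\le a_t\le1$. By Lemma 9(ii), the ball projections and the modification in (c) are then inactive. On this event the recursion coincides with the actual run of SGDA.

**Step 4: the risk.** On the same event, $\bar p$ is within $C_1\tau$ of the mean of the points $p_t^*$, which all lie on one ray. Let $\bar A$ be the mean of the $A_t$. By (A.6) and Lemma 9(i),
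$$\mathbb E_z\ell(\bar p;z)\ge(1-\tfrac\alpha8)\bar A-(1-\tfrac\alpha2)\bar A-O(\tau)=\tfrac38\alpha\bar A-O(\tau).$$
Here $\alpha\bar A\gtrsim b^{-8}\kappa^2r=b\tau$. The complementary event contributes at least $-2\kappa\cdot2\tau/\kappa=-4\tau$ to the expectation. For large $b_0$, it follows that $\mathbb E\,\mathbb E_z\ell(\bar p;z)\ge\tau$.

Use the comparators $\mathbf w'=0$ and $\mathbf v'=(-32h,0,\Lambda)$. The contribution of $f_0$ to the risk is nonnegative by the saddle point property. Also $\mathcal T(\Lambda,u)\ge\Lambda u$, and $\mathcal T(a,u)\le0$ for feasible $a$ and $u\le0$. Hence $\triangle^w\ge g\tau$. Substituting $\tau=\kappa^3r$ and $r\gtrsim\kappa r_0$ gives all three bounds. ∎

### A.3 Proofs for the Applications

*Proof of Theorem 3.* The standard regret analysis [12] gives $\mathrm{Reg}\le\mathrm{Opt}$, since $\mathbb E\|H(\theta_t;z_{i_t})\|^2\le2G^2$.

For stability we follow [9]. Let $\Delta_t^2=\frac1n\sum_i\mathbb E\|\theta_t-\theta_t^{(i)}\|^2$. When $i_t\ne i$, monotonicity of $H$ removes the cross term in the squared update. When $i_t=i$, we use $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$. Assumptions 1 and 2 give
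$$\Delta_{t+1}^2\le(1+1/n)\Delta_t^2+\eta^2\min\{L^2\Delta_t^2,8G^2\}+16\eta^2G^2/n.$$
Hence $\epsilon^2\lesssim\eta^2G^2\min\{e^{L^2\eta^2T},n\}$, and Theorem 1 gives the first bound.

For the second bound, write $\phi_{\theta'}$ and $\Phi_{\theta'}$ for the functions of Section A.1 with comparator $\theta'$. On $B_{3R}\times B_{3R}$, define
$$Q(\theta')=\mathbb E\Phi_{\theta'}(\bar\theta),\qquad Y(\theta')=Q(\theta')-\Phi_{\theta'}(\mathbb E\bar\theta).$$
The function $Q$ is concave. The function $Y$ is nonnegative and $2L$-smooth.

Fix $\theta',\theta^\circ\in\Theta$. Let $I\subset[n]$ be independent of $S$, and let $\theta\in\Theta$ be any random point. Linearizing at $\theta^\circ$ and applying Cauchy–Schwarz gives
$$\mathbb E\frac1n\sum_{i\in I}\phi_{\theta'}(\theta;z_i)\ge\mathbb E\frac{|I|}n\Big[\Phi_{\theta'}(\theta^\circ)+\langle\nabla\Phi_{\theta'}(\theta^\circ),\theta-\theta^\circ\rangle\Big]-\frac{4GR}{\sqrt n}.\tag{A.7}$$
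Take $I=[n]$, $\theta=\bar\theta$ and $\theta^\circ=\mathbb E\bar\theta$. The left side is then at most $\mathrm{Reg}$, so $Q\le Y+O(\mathrm{Opt})$ on $\Theta$.

Next we adapt an argument of [8]. Let $\theta^*$ be a saddle point of $F$, so that $0\le\Phi_{\theta^*}\le4GR$ on $\Theta$. Apply (A.7) with $\theta'=\theta^\circ=\theta^*$, $\theta=\theta_t$ and $I=I_t=\{i_0,\dots,i_{t-1}\}$. The bracket is nonnegative. Given the indices, examples outside $I_t$ are independent of $\theta_t$. Therefore
$$\frac1T\sum_t\mathbb E\big[(1-|I_t|/n)\Phi_{\theta^*}(\theta_t)\big]\lesssim\mathrm{Opt}.$$
The variable $1-|I_T|/n$ has mean at least $4^{-\rho}$, and its variance is $O(1/n)$ by the Efron–Stein inequality. It exceeds $4^{-\rho}/2$ except with probability $O(1/n)$. Hence $0\le Y(\theta^*)\le Q(\theta^*)\lesssim\mathrm{Opt}$.

For $\theta'\in\Theta$ and $a\in(0,1]$, put $u=a(\theta'-\theta^*)$. Since $\theta^*-u\in B_{3R}\times B_{3R}$,
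$$Y(\theta^*+u)\le Y(\theta^*+u)+Y(\theta^*-u)\le2Y(\theta^*)+2L\|u\|^2.$$
Concavity gives $aQ(\theta')\le Q(\theta^*+u)\lesssim\mathrm{Opt}+La^2R^2$. Choose $a=\min\{1,\sqrt{\mathrm{Opt}/(LR^2)}\}$. ∎

The remaining proofs use two elementary facts. The first is
$$\mathfrak R_\circ(\eta)\gtrsim\min\{GR,\mathrm{Opt}\}.\tag{A.8}$$
To see this, work on $[-R,R]$. For the loss $-aw$ with $a=\min\{G,R/(\eta T)\}$, we have $\bar w\le R/2$, so the risk is at least $aR/2$. For the loss $Gzw$ with $z\in\{\pm1\}$ and $\Pr(z=-1)=1/4$, the risk is $\frac G2\mathbb E(\bar w+R)$. Whenever $z_{i_t}=-1$, we have $w_{t+1}+R\ge\min\{\eta G,2R\}$. The two examples together give (A.8).

The second fact is scaling. Replace $f(\theta)$ by $L'D^2f(\theta/D)$, and use the step size $\eta=h/L'$. The trajectory is multiplied by $D$. The smoothness, gradient bound, radius and risk are multiplied by $L'$, $L'D$, $D$ and $L'D^2$, respectively. In these units $b=L'\eta\sqrt T$.

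*Proof of Theorem 4.* In the stated range, $\eta G^2\le\frac{R^2}{\eta T}\log^2n$ and $\frac{R^2}{\eta T}\le GR$. If $L^2\eta^2T\le4\log n$, then $J\lesssim\log n$ and $L\eta^2G^2\lesssim G^2\log n/(Ln)$. If $L^2\eta^2T>4\log n$, the minimum in the statement is of order $\eta G^2\sqrt n$. In both cases Theorem 3 gives the upper bound.

For the lower bound, (A.8) supplies the term $R^2/(\eta T)$. If $L\eta\sqrt T<b_0$, the other term is $O(GR/n)$ and is dominated by it. Otherwise, rescale Theorem 2(a) with
$$L'=\min\Big\{L,\frac{2\sqrt{\log n}}{\eta\sqrt T}\Big\},\qquad D=\frac1{10}\min\Big\{\frac G{L'},R\Big\}.$$
The hypotheses imply $D\gtrsim G/(L'\sqrt{\log n})$, so the risk is $\widetilde\Omega\big(\frac{G^2}{L'}\min\{1,e^{b^2}/T\}\big)$. Here $G^2/L'=\eta G^2\sqrt T/b$. Either $L'=L$, or $e^{b^2}=n^4\ge T$. The claim follows in both cases. ∎

*Proof of Corollary 5.* The row for $\mathfrak R$ is Theorem 4. The upper bounds for $\mathfrak R_\circ$ follow from $\mathfrak R_\circ\le\mathfrak R$ and Theorem 3. Its lower bound for $\gamma\le1/2$ is (A.8). For $\gamma>1/2$, rescale Theorem 2(b) with $D=1/5$ and $L'=\min\{1,2/\sqrt\gamma\}$. Then $r_0\asymp n^{(\min\{\gamma,1\}-1)/2}\gtrsim n^{-1/4}$, and the risk is $\widetilde\Omega(r_0n^{-1/4})$. ∎

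*Proof of Theorem 6.* By scaling, we may assume $G=R=1$.

For the upper bound, the choice $\eta=T^{-3/4}$ in Theorem 3 gives $O(n^{-1/4})$. This suffices if $L>n$. If $L\le n$, consider also
$$\eta=\frac1{\sqrt T}\min\Big\{1,\frac{\sqrt{\log n}}{2L}\Big\}.$$
Then $e^{L^2\eta^2T}\le n^{1/4}$ and $JL\eta\,n^{1/4}\lesssim1$. The risk is therefore $O(\mathrm{Opt})=O(n^{-1/2}+L/\sqrt{n\log n})$.

For the lower bound, fix $\eta$ and put
$$u=\eta\sqrt T,\qquad\underline u=\min\{u,1/u\},\qquad X=\min\big\{L/\sqrt{T\log n},\ T^{-1/4}\log^{-C}n\big\}.$$
Inequality (A.8) always gives $\Omega(n^{-1/2})$. It also gives $\Omega(X)$ unless
$$Lu\ge2C_0\sqrt{\log n}\qquad\text{and}\qquad\underline u\ge\frac1{X\sqrt T}\ge\max\{T^{-1/4},1/L\}.$$
In that remaining case, rescale Theorem 2(c) with
$$L'=\frac{2\sqrt{\log n}}u,\quad D=\min\Big\{\frac1{C_0L'},\frac15\Big\},\quad\Lambda=\frac1{5D},\quad\nu=\max\Big\{h,\frac{C_0L'}L\Big\}\le1.$$
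The resulting problem lies in $\mathcal P_\circ(L,1,1)$. We have $r_0=1$ and $\nu hT=\max\{b^2,C_0L'^2u\sqrt T/L\}$. Its risk is therefore
$$\widetilde\Omega\Big(\min\Big\{L'D^2,\ D\sqrt{L/(u\sqrt T)}\Big\}\Big)=\widetilde\Omega\Big(\min\big\{\underline u,\ \sqrt{L\underline u}\;T^{-1/4}\big\}\Big)=\widetilde\Omega(T^{-1/4}).$$
The hidden power of $\log n$ does not depend on $C$. For $C$ sufficiently large, this risk is $\Omega(X)$. ∎
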